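# A Short Convergence Proof for the Projected Gradient Type Method of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the convergence theorem of Shi, Zhou and Hu for their projected gradient type method of centers. For continuously differentiable data satisfying their nondegeneracy condition, every cluster point is a Kuhn-Tucker point if the active-set tolerance is reset at each iteration, or the iterates are bounded, or the Armijo rule is used. The printed theorem also allows a carried-over tolerance together with unbounded iterates and an approximate line minimization. An example shows that it is false in that case.

**Key words** method of centers, gradient projection, nondegeneracy, global convergence.

**Classification** AMS 90C30, 49M37, 65K05

## 1. Introduction

Methods of centers reduce the objective and the constraint violation through one merit function, so they can start from an infeasible point [2, 3, 4]. Their directions usually come from a linear or quadratic subproblem, as do those of the recent infeasible-start method in [5]. Shi, Zhou and Hu [1] replaced the subproblem by an explicit projection formula.

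Their problem is

$$\text{(NP)}\quad \min f(x),\quad \text{s.t. } g_j(x)\le 0,\ j\in L;\quad a_i^Tx=b_i,\ i\in M,$$

with $x\in\mathbb R^n$, $f,g_j\in C^1$ and $L,M$ finite. The set $L$ is partitioned into $L_1$ and $L_2$. The iterates lie in

$$R_1=\{x\mid g_j(x)\le0,\ j\in L_1;\ a_i^Tx=b_i,\ i\in M\}.$$

For a fixed $r>0$, progress from $x$ to $z$ is measured by

$$F(z,x)=\max\{f(z)-f(x)-r\varphi(x);\ g_j(z)-\varphi(x),\ j\in L_2\},\tag{1.1}$$

where $\varphi(x)=\max\{0;\ g_j(x),\ j\in L_2\}$.

Theorem 3.1 of [1] asserts that, under condition (H) below, the method stops at a Kuhn-Tucker (K-T) point or has only K-T cluster points. Its proof, the only one we know for this algorithm, constructs a limiting direction, uses the mean value theorem and upper semicontinuity for generalized directional derivatives, and obtains a separate contradiction for each of three stepsize rules. We need none of these steps. We treat the objective as one more constraint with a slack. A single Taylor estimate then gives a fixed trial step, with which all three rules are compared.

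The statement in [1] needs one correction. The algorithm may either reset its tolerance or carry it over, which gives six combinations of update and stepsize rule. We prove four of them with no additional hypothesis. The other two, carry-over with Rule 1 or Rule 2, we prove for bounded sequences, and Example 3.1 shows that they fail in general. Our theorem also covers every case in which the lower bound on the tolerances claimed in the proof in [1] is valid.

The principle of uniform decrease near a nonstationary point is due to the classical theory of feasible directions; see Polak [2] and Polak, Trahan and Mayne [3]. Lemmas 2.1–2.3, 3.1 and 3.2 rework auxiliary statements of [1], where the determinant bound is traced to Chen [6]. The trapping argument in case (d) of the theorem is a familiar one for descent methods; compare [7]. Everything used is proved below.

## 2. Definitions and Notations

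**Definition 2.1** *Put $g_0=f$, where $0\notin L$. The slacks at $x\in R_1$ are the nonnegative continuous functions*

$$s_0(x)=r\varphi(x);\qquad s_j(x)=-g_j(x),\ j\in L_1;\qquad s_j(x)=\varphi(x)-g_j(x),\ j\in L_2.$$

*For $\delta\ge0$, put $J(x,\delta)=\{j\in L\mid s_j(x)\le\delta\}$.*

For $J\subseteq L$, let $N_J(x)$ have the columns $\nabla g_j(x)$, $j\in J$, and $a_i$, $i\in M$. Write $D_J(x)=\det N_J(x)^TN_J(x)$, an empty determinant being $1$. Throughout we make the nondegeneracy assumption of [1]:

**(H)** $D_{J(x,0)}(x)>0$ for every $x\in R_1$.

**Lemma 2.1** *For each bounded $S\subseteq R_1$ there is $\eta>0$ such that $D_{J(x,\delta)}(x)\ge\eta$ whenever $x\in S$ and $0<\delta\le\eta$.*

**Proof** Otherwise there are $y^m\in S$ and $\eta_m\to0$ with $D_{J(y^m,\eta_m)}(y^m)\to0$. Along a subsequence, $y^m\to y\in R_1$ and $J(y^m,\eta_m)$ is a fixed set $J$. Then $J\subseteq J(y,0)$ and $D_J(y)=0$, contrary to (H). ∎

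Let $x\in R_1$ and $D_J(x)>0$. Omitting the argument $x$, put

$$N=N_J,\quad B=N(N^TN)^{-1},\quad P=I-NB^T,\quad u=-B^T\nabla f.$$

Set $e_i=v_i=0$ for $i\in M$. For $j\in J$, set $e_j=1$ and

$$v_j=\begin{cases}u_j,&u_j<0,\\ -g_j,&u_j\ge0,\ g_j\le0,\\ \varphi-g_j,&u_j\ge0,\ g_j>0.\end{cases}\tag{2.1}$$

In every branch, $u_jv_j\ge0$ and $v_j\le s_j$. Define

$$\theta=\|P\nabla f\|^2+u^Tv+r\varphi\ge0,\qquad \rho=\frac{\theta}{1+|u^Te|},\qquad d=-P\nabla f+B(v-\rho e),\tag{2.2}$$

$$\sigma=\min\{s_j-\nabla g_j^Td\mid j\in(J\cap L_2)\cup\{0\}\}.\tag{2.3}$$

In the notation of [1], $\theta=\alpha(J,x)$, $d=d_J(x)$ and $\sigma=-f^*_{J_2}(x,x;d)$.

**Lemma 2.2** *We have $a_i^Td=0$ for $i\in M$, and $\nabla g_j^Td-s_j\le-\rho$ for $j\in J\cup\{0\}$. In particular, $\sigma\ge\rho$.*

**Proof** Since $N^TP=0$ and $N^TB=I$, we have $N^Td=v-\rho e$. Together with $v_j\le s_j$, this settles the indices in $M$ and $J$. For $j=0$, (2.2) gives $\nabla f^Td-s_0=-\theta+\rho u^Te\le-\rho$. ∎

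**Lemma 2.3** *Let $x^k\in R_1$, $x^k\to x^*$ and $D_{J_k}(x^k)>0$. If the corresponding $u^k$ are bounded and $\rho_k\to0$, then $x^*$ is a K-T point of (NP).*

**Proof** Pass to a subsequence with $J_k=J$ and $u^k\to u$. Since $\theta_k\to0$, each of its nonnegative summands tends to zero. Thus $\varphi(x^*)=0$, so $x^*$ is feasible. From $P\nabla f=\nabla f+Nu$ we get

$$\nabla f(x^*)+N_J(x^*)u=0.$$

Also $u_j^kv_j^k\to0$ for $j\in J$. If $u_j<0$, then (2.1) would give $u_j^kv_j^k\to u_j^2>0$. Hence $u_j\ge0$. If $u_j>0$, then (2.1) and $\varphi(x^k)\to0$ give $v_j^k\to-g_j(x^*)$, so $g_j(x^*)=0$. These are the K-T conditions, with zero multipliers for $L\setminus J$. ∎

## 3. Algorithm and Its Convergence

In the present notation, the method of [1] reads as follows.

**Algorithm**

**Step 0** Choose $x^0\in R_1$; $\alpha_1,\alpha_2,\beta\in(0,1)$; $\bar\delta,\tau>0$; and $\epsilon_k\ge0$ with $\epsilon_k\to0$. Put $\delta_0:=\bar\delta$ and $k:=0$.

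**Step 1** Put $J_k=J(x^k,\delta_k)$.

**Step 2** If $D_{J_k}(x^k)<\delta_k$, replace $\delta_k$ by $\alpha_1\delta_k$ and return to Step 1.

**Step 3** Evaluate $\theta_k$ for $(x^k,J_k)$, and stop if it is zero.

**Step 4** Evaluate $d^k$ and $\sigma_k$ from (2.2) and (2.3). Write

$$\psi_k(t)=F(x^k+td^k,x^k),\qquad T_k=\{t\ge0\mid x^k+td^k\in R_1\}.$$

**Step 5** Choose a positive $t_k\in T_k$ with $\psi_k(t_k)\le0$ according to one of three rules.

- **Rule 1** $\psi_k(t_k)\le\inf_{T_k}\psi_k+\epsilon_k$.
- **Rule 2** $|t_k-t_k^*|\le\epsilon_k$, where $t_k^*$ minimizes $\psi_k$ on $T_k\cap[0,\tau]$.
- **Rule 3** (Armijo) $t_k$ is the largest $t\in\Gamma=\{1,\beta,\beta^2,\dots\}$ satisfying

$$t\in T_k,\qquad \psi_k(t)\le-\alpha_2t\sigma_k.\tag{3.1}$$

**Step 6** Put $x^{k+1}=x^k+t_kd^k$. Put either $\delta_{k+1}:=\bar\delta$ (*reset*) or $\delta_{k+1}:=\delta_k$ (*carry-over*). Increase $k$ by one and return to Step 1.

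As in [1], Rule 1 presupposes that the required step exists. From now on, $\delta_k$ denotes the value accepted in Step 2, and $\Delta_k=-F(x^{k+1},x^k)\ge0$.

**Lemma 3.1** *The loop in Steps 1–2 is finite. Let $K$ be a set of iterations on which $x^k$ is bounded. Then $u^k$, $d^k$ and $\sigma_k$ are bounded on $K$. Moreover, $\inf_K\delta_k>0$ if Step 6 always resets, or if $K$ consists of all iterations.*

**Proof** Take $\eta$ from Lemma 2.1 for $\{x^k\mid k\in K\}$. At these points Step 2 accepts any tolerance not exceeding $\eta$. So the loop is finite, and it never reduces a tolerance to a value below $\alpha_1\eta$. In either of the last two situations this gives $\delta_k\ge\min\{\bar\delta,\alpha_1\eta\}$ on $K$, by induction in the second.

Further, $D_{J_k}(x^k)\ge\eta$ on $K$: use Lemma 2.1 if $\delta_k\le\eta$, and the test in Step 2 otherwise. Cramer's rule therefore bounds $B$, and hence all the quantities in (2.1)–(2.3). ∎

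**Lemma 3.2** *If $\{x^k\}$ is infinite and has a cluster point $x^*$, then $\sum_k\Delta_k<\infty$.*

**Proof** By (1.1), $\varphi(x^{k+1})\le\max\{0,\varphi(x^k)-\Delta_k\}$. If $\varphi(x^k)$ never vanishes, summation gives $\sum\Delta_k\le\varphi(x^0)$. Otherwise $\varphi(x^k)=0$ from some index $m$ on, and then $f(x^{k+1})\le f(x^k)-\Delta_k$. In that case $\sum_{k\ge m}\Delta_k\le f(x^m)-f(x^*)$. ∎

**Lemma 3.3** *Let $K$ be a set of iterations on which $x^k$ is bounded, $\delta_k\ge\delta>0$ and $\rho_k\ge c>0$. Then every sufficiently small $t>0$ satisfies (3.1) for all $k\in K$ simultaneously.*

**Proof** For $j\in L\cup\{0\}$, put

$$h_j=g_j(x^k+td^k)-g_j(x^k)-s_j(x^k),\qquad \ell_j=t\nabla g_j(x^k)^Td^k-s_j(x^k).$$

Then $\psi_k(t)=\max_{j\in L_2\cup\{0\}}h_j$, and $h_j=g_j(x^k+td^k)$ for $j\in L_1$. By Lemma 3.1 and uniform continuity of the gradients on bounded sets, all small $t\in(0,1]$ satisfy

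$$h_j\le\ell_j+(1-\alpha_2)ct\quad\text{for all } j \text{ and all } k\in K.$$

Since $s_j\ge ts_j$, (2.3) and Lemma 2.2 give

$$\ell_j\le-t\sigma_k\quad(j\in(J_k\cap L_2)\cup\{0\}),\qquad \ell_j\le-t\rho_k\quad(j\in J_k\cap L_1).$$

For $j\in L\setminus J_k$ we have $s_j>\delta$, so $\ell_j\le-\delta+O(t)\le-t\sigma_k$ for small $t$, uniformly on $K$.

As $\sigma_k\ge\rho_k\ge c$, it follows that $h_j\le-\alpha_2t\sigma_k$ on $L_2\cup\{0\}$ and $h_j\le0$ on $L_1$. The equality constraints are preserved by Lemma 2.2. ∎

Taking $K=\{k\}$ shows in particular that Rules 2 and 3 can always be carried out.

**Theorem 3.1** *Assume that $f,g_j\in C^1$ and that (H) holds. If the algorithm stops, it stops at a K-T point of (NP). If it generates an infinite sequence, then a cluster point $x^*$ is a K-T point under any one of the following conditions:*

(a) *$\delta_k$ is bounded away from zero along some subsequence converging to $x^*$;*

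(b) *Step 6 always resets the tolerance;*

(c) *$\{x^k\}$ is bounded;*

(d) *Rule 3 is used for all large $k$.*

**Proof** The first assertion is Lemma 2.3 for a constant sequence. Now suppose that a cluster point $x^*$ is not a K-T point. By Lemmas 3.1 and 2.3, there are a ball $U$ centered at $x^*$ and constants $c,C>0$ such that

$$\sigma_k\ge\rho_k\ge c,\qquad \|d^k\|\le C\qquad\text{whenever }x^k\in U.\tag{3.2}$$

Assume (a), and let $K$ index the terms of the subsequence that lie in $U$. Lemma 3.3 gives one $t\in\Gamma\cap(0,\tau]$ satisfying (3.1) for all $k\in K$. Comparing $t_k$ with this $t$, we obtain

$$\Delta_k\ge\alpha_2ct-O(\epsilon_k),\qquad k\in K.\tag{3.3}$$

Under Rule 1 this is immediate. Under Rule 2 it holds because $\psi_k(t_k^*)\le\psi_k(t)$ and the $\psi_k$, $k\in K$, have a common Lipschitz constant on $[0,\tau+\sup_k\epsilon_k]$. Under Rule 3 it holds because $t_k\ge t$. But (3.3) contradicts Lemma 3.2.

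By Lemma 3.1, each of (b) and (c) implies (a).

Finally, assume (d). For large $k$ with $x^k\in U$, (3.1) and (3.2) give

$$\|x^{k+1}-x^k\|\le Ct_k\le\frac{C}{\alpha_2c}\Delta_k.$$

By Lemma 3.2, there is an arbitrarily large $m$ for which $\|x^m-x^*\|+\frac{C}{\alpha_2c}\sum_{k\ge m}\Delta_k$ is less than the radius of $U$. By induction, $x^k\in U$ for all $k\ge m$. Hence (c) holds, and the proof is complete. ∎

The proof in [1] infers (a) from the determinant bound alone. With carry-over this inference fails, because the tolerance may have been reduced at earlier iterates far from $x^*$. The next example shows that the conclusion can then fail too.

**Example 3.1** *With carry-over, Rule 1 and Rule 2 can both produce a cluster point that is not a K-T point, even for analytic data satisfying (H).*

Write $x=(\xi,\zeta)$, take $L_1=\{1,2\}$ and $L_2=M=\emptyset$, and consider

$$\min\ \sin\xi,\quad\text{s.t. } g_1=\zeta-\sin\xi\le0,\quad g_2=-e^{\xi}\le0.$$

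Only $g_1$ can be active, and $\nabla g_1\ne0$, so (H) holds. At the origin, $\nabla f=(1,0)$ and $\nabla g_1=(-1,1)$, so the origin is not a K-T point. Here $F(z,x)=f(z)-f(x)$.

Form a sequence $\{n_k\}$ by concatenating the blocks

$$0,2,\dots,2m,\ 2m+1,2m-1,\dots,1\qquad(m=0,1,2,\dots).$$

It begins $0,1;\ 0,2,3,1;\ 0,2,4,5,3,1$. Each even term is followed by a larger term, each odd term by a smaller one, and $|n_{k+1}-n_k|\le2$. For $k$ in block $m$, put $w_k=2^{-m}$ and

$$x^k=(\xi_k,0),\qquad \xi_k=-n_k\pi+(-1)^{n_k}w_k.$$

Then $f(x^k)=\sin w_k$ is positive and nonincreasing, and $x^k\in R_1$. The first points of the blocks converge to the origin.

Take $\bar\delta=1/2$, $\tau=15$ and $\epsilon_k=2w_k$. We show by induction that $\{x^k\}$ is a run of the algorithm with carry-over.

*The index sets are empty.* If a trial tolerance $\delta\le1/2$ satisfies $e^{\xi_k}\le\delta$, its index set is $\{2\}$ or $\{1,2\}$. In both cases the determinant is $e^{2\xi_k}\le\delta^2<\delta$, and Step 2 rejects it. Hence $\delta_k<e^{\xi_k}=s_2(x^k)$.

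In block $0$ we have $\delta_k\le1/2<\sin1$. In block $m\ge1$, an earlier iterate has $n_i=2m-1$, so

$$\delta_k\le\delta_i<e^{\xi_i}<e^{-m\pi}<2^{-m-1}<\sin w_k.$$

Thus $\delta_k<s_1(x^k)$ as well, and $J_k=\emptyset$. Consequently $\theta_k=\cos^2w_k>0$ and

$$d^k=-\nabla f(x^k)=\big(-(-1)^{n_k}\cos w_k,\ 0\big),\qquad \|d^k\|>1/2.$$

*The steps are admissible.* By the parity property of $\{n_k\}$, the direction $d^k$ points from $x^k$ towards both $x^{k+1}$ and $z^k=(-n_{k+1}\pi,0)$. Write $x^{k+1}=x^k+t_kd^k$ and $z^k=x^k+t_k^*d^k$. Then $t_k>0$ and $0<t_k^*\le2(2\pi+1)<\tau$.

On the feasible part of the axis $\zeta=0$ we have $f\ge0$, while $z^k$ is feasible and $f(z^k)=0$. So $t_k^*$ minimizes $\psi_k$ on all of $T_k$. Finally,

$$\psi_k(t_k)\le0,\qquad \psi_k(t_k)-\psi_k(t_k^*)=\sin w_{k+1}\le\epsilon_k,\qquad |t_k-t_k^*|=\frac{w_{k+1}}{\cos w_k}\le\epsilon_k.$$

Every step therefore satisfies both Rule 1 and Rule 2, and the origin is a cluster point that is not a K-T point. ∎

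**Remark** The example does not depend on conventions for empty index sets. One may add a third variable, fixed at zero by an equality constraint, and place the constant constraint $-3\le0$ in $L_2$. The run is unchanged.
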